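# A Complete Separation Criterion for Matrix-Valued Gaussian Graphical Models With Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional independences of a stationary matrix-variate Gaussian time series whose power spectral density is a Kronecker product. Its conditional independence graph is known to be the Kronecker product of a row graph and a column graph. That graph describes conditioning on all remaining entries, but it misses many independences that hold given only some of them. We determine all of these, for arbitrary row and column graphs and arbitrary conditioning sets. The unconditioned entries are covered by maximal connected rectangles, and dependence passes between two touching rectangles when their row sets are not nested. We prove that the resulting criterion is valid for every process in the model, that no other independence holds for generic parameters, and that the criterion can be checked in polynomial time. The results include the i.i.d. matrix normal model. They give the graph of a partially recorded array and the support of the Wiener filter for a missing series.

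## I. INTRODUCTION

A graphical model answers two kinds of questions. Its missing edges say which pairs of variables are independent given all the others, and its separating sets say which pairs are independent given a smaller collection [1]. For an ordinary Gaussian graphical model the second answer is complete: for generic parameters, two variables are independent given a set $C$ iff every path between them meets $C$ [2]. Such a distribution is called *faithful* to its graph.

The same language applies to a stationary Gaussian time series, with each node standing for a whole scalar series. The missing edges of its conditional independence graph (CIG) correspond to the entries of the inverse power spectral density (PSD) that vanish at all frequencies. Separation in the CIG again implies conditional independence [3].

In many applications one observes a matrix at each time, such as $q$ pollutants at $p$ sites. Tugnait [4] models such a series by a PSD $\Sigma\otimes\bar S(f)$, with $\Sigma$ of size $p\times p$ and $\bar S(f)$ of size $q\times q$, and estimates a sparse graph for each factor. The CIG of the $pq$ scalar series is the Kronecker product graph (KPG) of these two graphs.

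The process is not faithful to the KPG. For $i\ne k$ and $j\ne\ell$, the partial cross-spectrum of entries $(i,j)$ and $(k,\ell)$ given the single entry $(i,\ell)$ is
$$
\Sigma_{ik}\bar S_{j\ell}-\frac{(\Sigma_{ii}\bar S_{j\ell})(\Sigma_{ik}\bar S_{\ell\ell})}{\Sigma_{ii}\bar S_{\ell\ell}}=0, \tag{1}
$$
even when the two entries are adjacent in the KPG. Graph separation therefore does not tell us which series are related when only part of the array is recorded or conditioned on. The aim of this paper is to find the rule that does.

### A. Related Work

Work on matrix graphical models, for i.i.d. data [5]–[7] and for dependent data [4], uses the pairwise interpretation of the KPG and concentrates on estimation. Zorzi [8] requires only the support of the inverse PSD to be a Kronecker product, and interprets the factor graphs through independences between whole rows or whole columns.

Several special independences of separable covariances are known. Identity (1) is O'Hagan's Markov property [9]. Its block version, the "if" part of Corollary 3 below, follows from the standard conditional laws of the matrix normal distribution. A related fact is that secondary variables receive zero cokriging weight when all variables are observed at the same sites [10], [11]. When both factor graphs are paths, the model includes the Brownian sheet on a grid. Dalang and Walsh [12] study when the inside and outside of a region of the continuous sheet are independent given its boundary.

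Unfaithfulness has also been studied for Gaussian directed graphs. Boege et al. [13] show that equality constraints on the parameters can rule out faithfulness, and Drton et al. [14] study the consequences of imposing one extra independence. To our knowledge, no complete criterion has been given for Kronecker graphical models, even with i.i.d. data.

Our proofs borrow two classical ideas. One is the expansion of an inverse matrix as a sum over walks [15]. The other is the link between irreducibility of a matrix and irreducibility of its determinant when the diagonal entries are indeterminates [16].

### B. Our Contributions, Outline and Notation

The model is given in Sec. II. In Sec. III we define the criterion, called *room separation*, and give an algorithm for it. In Sec. IV, Theorems 1–3 show that the criterion is sound, complete and decidable in polynomial time, and three corollaries follow. Examples are in Sec. V and proofs are in three appendices.

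*Notation.* We write $[p]=\{1,\dots,p\}$ and $\iota=\sqrt{-1}$, and often omit the braces of a singleton. For a square matrix $K$, $|K|$ is its determinant, $K_W$ is its principal submatrix on $W$, and $K_W^{-1}=(K_W)^{-1}$. A set of vertices is *connected* if it is nonempty and induces a connected subgraph. The set of vertices outside $A$ with a neighbor in $A$ is $\partial A$, and $1_A$ is the indicator vector of $A$. A matrix *conforms* to a graph if its entries vanish at all pairs of distinct nonadjacent vertices. The real symmetric matrices that conform to $G$ form the vector space $\mathbb S^G$.

## II. SYSTEM MODEL

Fix an undirected row graph $G$ on $[p]$ and an undirected column graph $H$ on $[q]$. The elements of $V=[p]\times[q]$ are called *cells*. We index Kronecker products by cells, so that $[\Omega\otimes\Phi]_{(i,j),(k,\ell)}=\Omega_{ik}\Phi_{j\ell}$.

Following [4], the model $\mathcal M(G,H)$ consists of the zero-mean stationary Gaussian sequences $Z(t)\in\mathbb R^{p\times q}$ with
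$$
E\{Z_{ij}(t+\tau)Z_{k\ell}(t)\}=\Sigma_{ik}\,[\Psi(\tau)]_{j\ell}
$$
that satisfy the following assumptions.

- **(A1)** $\Sigma\succ0$, $\sum_\tau\|\Psi(\tau)\|<\infty$, and $\bar S(f)=\sum_\tau\Psi(\tau)e^{-\iota2\pi f\tau}\succ0$ for every $f$.
- **(A2)** $\Omega=\Sigma^{-1}$ conforms to $G$, and $\Phi(f)=\bar S^{-1}(f)$ conforms to $H$ for every $f$.

The inverse PSD is $K(f)=\Omega\otimes\Phi(f)$. Constant $\Phi$ gives i.i.d. matrix normal data. In the KPG, also called the strong product, two distinct cells are adjacent if their rows are equal or adjacent in $G$ and their columns are equal or adjacent in $H$.

Throughout, $C\subseteq V$ is the conditioning set and $W=V\setminus C$. For distinct $a,b\in W$, we write $a\perp b\mid C$ if the series $\{Z_a(t)\}$ and $\{Z_b(t)\}$ are independent given $\{Z_c(t):c\in C,\ t\in\mathbb Z\}$.

Regress the series in $W$ on the entire series in $C$. The PSD of the residual is the Schur complement of the $C$-block in the full PSD [3], [17, Theorem 8.3.1], which equals $K_W^{-1}(f)$. Hence
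$$
a\perp b\mid C\iff[K_W^{-1}(f)]_{ab}=0\ \text{ for every }f. \tag{2}
$$
The residuals are jointly Gaussian, so two sets of series are independent given $C$ iff every pair drawn from them is. It therefore suffices to treat pairs.

## III. ROOM SEPARATION

### A. The Criterion

A *box* is a product $A\times B\subseteq W$ with $A$ connected in $G$ and $B$ connected in $H$. A *room* is a box that is maximal under inclusion. Every cell of $W$ lies in at least one room.

Two rooms $A\times B$ and $A'\times B'$ *touch* if $A\cup A'$ and $B\cup B'$ are both connected. They are *linked* if they touch and neither of $A,A'$ contains the other. By Lemma 1 in Appendix A, using $B,B'$ instead gives the same definition. Distinct rooms that touch without being linked cross each other, one being taller and the other wider.

*Definition.* Cells $a,b\in W$ are *room-connected given $C$* if there are rooms $R_0,\dots,R_m$, $m\ge0$, such that $a\in R_0$, $b\in R_m$, and consecutive rooms are linked. Otherwise they are *room-separated*.

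If "linked" is replaced by "touching", the definition reduces to ordinary connectivity in the KPG with $C$ removed. The Kronecker structure thus makes exactly one change: dependence does not pass between rooms that cross.

### B. Practical Implementation

There can be exponentially many rooms. For instance, if $p=q$, both graphs are complete and $C$ is the diagonal, there are $2^p-2$. The following procedure uses at most $pq$ of them.

1. For each $w=(i,j)\in W$, let $B_w$ be the component of $\{\ell:(i,\ell)\in W\}$ that contains $j$. Let $A_w$ be the component of $\{k:k\times B_w\subseteq W\}$ that contains $i$. Call $R_w=A_w\times B_w$ a *principal room*.
2. Join two principal rooms if they are linked, and find the components of the resulting graph.
3. Declare $a$ and $b$ connected iff some component has a room containing $a$ and a room containing $b$.

## IV. THEORETICAL ANALYSIS

*Theorem 1.* If $a$ and $b$ are room-separated given $C$, then $[(\Omega\otimes\Phi)_W^{-1}]_{ab}=0$ for all complex matrices $\Omega,\Phi$ that conform to $G,H$ and for which the inverse exists. In particular, $a\perp b\mid C$ for every process in $\mathcal M(G,H)$. $\bullet$

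To state the converse, fix $r\ge0$ and consider the autoregressive members of the model,
$$
\Phi(f)=\sum_{\tau=-r}^{r}\Gamma_\tau e^{-\iota2\pi f\tau},\qquad\Gamma_{-\tau}=\Gamma_\tau^\top ,
$$
where the $\Gamma_\tau$ are real and conform to $H$. The parameters $(\Omega,\Gamma_0,\dots,\Gamma_r)$ with $\Omega\in\mathbb S^G$, $\Omega\succ0$ and $\Phi(f)\succ0$ for all $f$ form a nonempty open subset $\mathcal P_r$ of a real vector space.

*Theorem 2.*

(i) If distinct cells $a,b$ are room-connected given $C$, then the $(a,b)$ cofactor of $(\Omega\otimes\Phi)_W$ is a nonzero polynomial on $\mathbb S^G\times\mathbb S^H$.

(ii) For every $r\ge0$ and every parameter in $\mathcal P_r$ outside the zero set of a nonzero polynomial, the following holds simultaneously for all $a,b,C$:
$$
a\perp b\mid C\iff a\text{ and }b\text{ are room-separated given }C.\quad\bullet \tag{3}
$$

We call a process *generic* if it satisfies (3). By Theorem 2, almost every process in $\mathcal P_r$ is generic.

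*Theorem 3.* Two cells are room-connected iff they are joined by a chain of linked principal rooms. The procedure of Sec. III-B decides room separation in $\mathcal O(p^2q^2(p+q))$ operations. $\bullet$

*Remark 1.* Theorem 1 is an algebraic identity, so it also covers PSDs in which both factors depend on frequency. For non-Gaussian series with such a PSD it gives zero partial coherence. Theorem 2 holds already for $r=0$. The dependent model and the i.i.d. model therefore imply exactly the same independences. $\square$

The first corollary concerns arrays in which some series are not recorded.

*Corollary 1.* Consider a generic process, of which only the series in $O\subseteq V$ are recorded.

(i) The CIG of the recorded series has the edge $\{a,b\}$ iff $a,b$ are room-connected given $O\setminus\{a,b\}$.

(ii) The two-sided Wiener filter that estimates a series $a\notin O$ uses the series $b\in O$ iff $a,b$ are room-connected given $O\setminus b$. $\bullet$

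In the Cartesian product $G\,\square\,H$, two cells are adjacent if they agree in one coordinate and are adjacent in the other. This is the graph of a Kronecker *sum* model [18].

*Corollary 2.* For a generic process, there is a set $C$ with $a\perp b\mid C$ iff $a$ and $b$ are nonadjacent in $G\,\square\,H$. $\bullet$

*Remark 2.* Constraint-based structure learning [19] deletes an edge whenever some conditioning set makes its endpoints independent. With exact tests over all conditioning sets, it returns $G\,\square\,H$. It thus misses every edge of the true CIG whose endpoints differ in both row and column. $\square$

The last corollary lists the independences that follow from separability alone.

*Corollary 3.* Let $G$ and $H$ be complete. Then $a\perp b\mid C$ throughout $\mathcal M(G,H)$ iff there are $\mathcal I\subseteq[p]$ and $\mathcal J\subseteq[q]$ such that
$$
\mathcal I\times\mathcal J\subseteq C,\qquad\mathcal I^c\times\mathcal J^c\subseteq W,
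$$
and one of $a,b$ lies in $\mathcal I\times\mathcal J^c$ while the other lies in $\mathcal I^c\times\mathcal J$. $\bullet$

## V. EXAMPLES

### A. Loss of One Sensor

Let $i,k$ be adjacent in $G$ and $j,\ell$ adjacent in $H$, and take $a=(i,j)$, $b=(k,\ell)$. Given all other series, $W=\{a,b\}$ consists of two linked one-cell rooms, so $\{a,b\}$ is an edge of the CIG of a generic process.

Now suppose the series $(k,j)$ is not recorded. The rooms become $\{i,k\}\times j$ and $k\times\{j,\ell\}$. They cross, and the edge disappears. For a distribution faithful to an undirected graph, dropping a variable never removes an edge between the remaining ones.

### B. Two Paths

Let $G$ and $H$ both be the path $1-2-3-4$, and let $C=\{(2,2),(3,3)\}$, marked $\times$ below:
$$
\begin{array}{cccc}
\cdot&\cdot&\circ&\circ\\
\cdot&\times&\circ&\circ\\
\circ&\circ&\times&\cdot\\
\circ&\circ&\cdot&\cdot
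\end{array}
$$
There are six rooms: the four sides of the array and the two $2\times2$ squares marked $\circ$. Only the two squares are linked. Two cells are therefore room-connected iff both are marked $\circ$ or both lie on a common side. This gives $28+4\cdot5=48$ of the $91$ pairs in $W$.

The other $43$ pairs are independent given $C$ for every process in the model. Separation in the KPG finds none of them, because $W$ is connected. The block rule of Corollary 3 also finds none.

## VI. CONCLUSIONS

Room separation describes exactly the conditional independences among the entry series of a Kronecker-structured Gaussian graphical model, for independent or dependent data, and it can be checked in polynomial time. The independences it adds to KPG separation are observable consequences of separability, so they could be used to test the model of [4] against that of [8]. Our results are at the population level. Finite-sample tests and products of three or more factors remain to be studied.

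## APPENDIX A: A TECHNICAL LEMMA AND PROOF OF THEOREM 1

An *exit* of a room $A\times B$ is a cell of $(\partial A\times\partial B)\cap W$.

*Lemma 1.* Let $R=A\times B$ and $R'=A'\times B'$ be rooms.

(i) If $k\in\partial A$, then $k\times B\not\subseteq W$. If $\ell\in\partial B$, then $A\times\ell\not\subseteq W$.

(ii) If $R$ and $R'$ touch, then $A\subseteq A'$ iff $B'\subseteq B$.

(iii) $R$ and $R'$ are linked iff $R'$ contains an exit of $R$. $\bullet$

*Proof.* Part (i) follows from maximality of $R$.

(ii) If $A\subseteq A'$, then $A\times(B\cup B')$ is a box containing $R$, so $B'\subseteq B$. If $B'\subseteq B$, then $(A\cup A')\times B'$ is a box containing $R'$, so $A\subseteq A'$.

(iii) By (ii), the rooms are linked iff they touch, $A'\not\subseteq A$ and $B'\not\subseteq B$. The union $A\cup A'$ is connected and larger than $A$ iff $A'$ meets $\partial A$. The same holds for the columns. $\square$

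*Proof of Theorem 1.* Write $\Omega=I-P$, $\Phi=I-Q$ and $K=\Omega\otimes\Phi$. Suppose first that the conforming complex matrices $P,Q$ are small.

A walk $\alpha=(i_0,\dots,i_n)$ of length $n\ge0$ is a sequence in which consecutive vertices are equal or adjacent. Its weight is $P_\alpha=\prod_{s=1}^nP_{i_{s-1}i_s}$. For $n\ge1$, let $\alpha^-$ be the walk without its last step. Define $Q_\beta$ and $\beta^-$ likewise for walks in $H$. Let $\chi(\alpha,\beta)=1$ if the product of the two vertex sets lies in $W$, and $\chi(\alpha,\beta)=0$ otherwise. For $u=(i,j)$ and $w=(k,\ell)$, define the absolutely convergent sum
$$
\Theta_{uw}=\sum_{\alpha:\,i\to k}\ \sum_{\beta:\,j\to\ell}P_\alpha Q_\beta\,\chi(\alpha,\beta).
$$
Then $\Theta_{uw}=0$ unless some room contains both $u$ and $w$. In particular, $(\Theta K)_W=\Theta_WK_W$.

Since $K=I-P\otimes I-I\otimes Q+P\otimes Q$, we have $[\Theta K]_{uw}=\sum_{\alpha,\beta}P_\alpha Q_\beta\,\delta(\alpha,\beta)$, where
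$$
\delta(\alpha,\beta)=\chi(\alpha,\beta)-\chi(\alpha^-,\beta)-\chi(\alpha,\beta^-)+\chi(\alpha^-,\beta^-)
$$
and terms that would shorten a walk of length zero are omitted.

Let $w\in W$. If both walks have length zero, then $u=w$ and $\delta=1$. If exactly one has length zero, the two remaining terms cancel, because the last step adds at most the cell $w$. If both lengths are positive, let $X,Y$ be the vertex sets of $\alpha^-,\beta^-$. Using $w\in W$ again,
$$
\delta(\alpha,\beta)=\mathbb 1\{X\times Y\subseteq W\}\ \mathbb 1\{k\times Y\not\subseteq W\}\ \mathbb 1\{X\times\ell\not\subseteq W\}. \tag{4}
$$
Suppose (4) equals one, and take a room $A\times B\supseteq X\times Y$. It contains $u$. The last two factors force $k\notin A$ and $\ell\notin B$, so $w$ is an exit of this room.

Thus $\Theta_WK_W=I+N$, where $N_{uw}\ne0$ only if $w$ is an exit of a room containing $u$. Also $N\to0$ as $P,Q\to0$, so
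$$
K_W^{-1}=\sum_{m\ge0}(-N)^m\,\Theta_W .
$$
If $[K_W^{-1}]_{ab}\neq0$, there are cells $a=w_0,\dots,w_m$ and rooms $R_s\ni w_s$ such that $w_{s+1}$ is an exit of $R_s$ for $s<m$, and $b\in R_m$. By Lemma 1(iii), consecutive rooms are linked, so $a$ and $b$ are room-connected.

For room-separated $a,b$, the $(a,b)$ entry of the adjugate of $K_W$ therefore vanishes for all small $P,Q$. Being a polynomial, it vanishes identically. The last assertion follows from (2). $\square$

## APPENDIX B: TECHNICAL LEMMAS AND PROOF OF THEOREM 2

Here polynomials have real coefficients, and their variables are the free entries of $\Omega\in\mathbb S^G$ and $\Phi\in\mathbb S^H$. Let
$$
D_W=|(\Omega\otimes\Phi)_W|,\qquad D_\emptyset=1 .
$$
This polynomial equals one at $(I,I)$. It is bihomogeneous, that is, homogeneous in each of $\Omega$ and $\Phi$, and hence so are its divisors.

A vanishing cofactor will produce a factorization $D_W=F_1F_2$. We use it to color rooms so that linked rooms have the same color, while rooms through $a$ and rooms through $b$ have different colors.

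Call a nonzero polynomial *split* if it has the form $g(\Omega)h(\Phi)$. Products and divisors of split polynomials are split. A *mixed factor* is an irreducible factor that is not split. Write $F\sim F'$ if $F$ and $F'$ have the same mixed factors with the same multiplicities. We use the following fact repeatedly.

**(S)** Let $\sigma$ set some variables to zero. If every mixed factor of $F$ divides $F'$, $\sigma F'$ is split, and $\sigma F\ne0$, then $\sigma F$ is split.

Indeed, $\sigma$ sends each split factor of $F$ to a split polynomial, and each mixed factor to a divisor of $\sigma F'$.

*Lemma 2.* Suppose $G$ is connected, $H$ consists of two adjacent vertices, and every row contains a cell of $W$. Then $D_W$ has at most one mixed factor, counted with multiplicity. $\bullet$

*Proof.* Let $T_2$ be the set of rows with two cells of $W$. Let $T_1$ be the set of rows $i$ with one cell, lying in column $\kappa(i)$. If $T_1=\emptyset$, then $D_W$ is split. Otherwise let $\tilde\Omega$ be the Schur complement of $\Omega_{T_2}$ in $\Omega$. Then
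$$
D_W=|\Omega_{T_2}|^2\,|\Phi|^{\#T_2}\,|\Lambda|,\qquad
\Lambda_{ik}=\tilde\Omega_{ik}\Phi_{\kappa(i)\kappa(k)}\quad(i,k\in T_1). \tag{5}
$$
Let $\mathbb F$ be the field of rational functions in all variables except $\Omega_{ii}$, $i\in T_1$. The off-diagonal entries of $\Lambda$ lie in $\mathbb F$, and the diagonal entries $x_i=\Lambda_{ii}$ can replace the $\Omega_{ii}$ as indeterminates.

The polynomial $|\Lambda|$ has degree one in each $x_i$. In a nontrivial factorization over $\mathbb F$, the two factors would therefore involve complementary nonempty sets $T',T''\subset T_1$ of indices. For $i\in T'$ and $k\in T''$, take the coefficient of $\prod_{n\ne i,k}x_n$. This expresses $x_ix_k-\Lambda_{ik}^2$ as a polynomial in $x_i$ times a polynomial in $x_k$, which forces $\Lambda_{ik}=0$.

However, a shortest path from $T'$ to $T''$ has its interior in $T_2$. Let $i,k$ be its endpoints, and evaluate at $\Omega=I-\epsilon\,\mathrm{Adj}(G)$ with small $\epsilon>0$, where $\mathrm{Adj}$ is the adjacency matrix. Then $-\tilde\Omega_{ik}$ is the sum of $\epsilon^{\text{length}}$ over the walks along edges from $i$ to $k$ with interior in $T_2$. This is positive, a contradiction.

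So $D_W$ is irreducible over $\mathbb F$, and only one of its irreducible factors involves the $\Omega_{ii}$, $i\in T_1$. The others divide the coefficient of $\prod_{i\in T_1}\Omega_{ii}$, which is split by (5). $\square$

We next show how to contract connected sets of rows and columns. Let $\mathcal X$ be a partition of $[p]$ into connected sets. Let $L\in\mathbb S^G$ be the Laplacian of the subgraph formed by the edges inside the parts. Then $L\succeq0$, and $\ker L$ is spanned by the vectors $1_X$, $X\in\mathcal X$. Define
$$
\bar\Omega_{XX'}=1_X^\top\Omega\,1_{X'} .
$$
This matrix conforms to the contracted graph $G/\mathcal X$. Its free entries are linearly independent linear forms in $\Omega$, so we may take them as part of our set of variables. A partition $\mathcal Y$ of $[q]$ into connected sets gives a Laplacian $M$ and a matrix $\bar\Phi$ in the same way. Put
$$
W/\mathcal X=\{(X,j):X\times j\subseteq W\},\qquad
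\bar W=\{(X,Y):X\times Y\subseteq W\},
$$
define $W/\mathcal Y$ similarly, and let $\bar D_W=|(\bar\Omega\otimes\bar\Phi)_{\bar W}|$.

For $F\ne0$, let $F^{\mathcal X}$ be the lowest nonzero coefficient in $s$ of $F(L+s\Omega,\Phi)$. Let $F^{\mathcal Y}$ be that of $F(\Omega,M+s\Phi)$, and write $F^{\mathcal{XY}}=(F^{\mathcal X})^{\mathcal Y}$. These operations are multiplicative and preserve split polynomials, so they preserve $\sim$.

*Lemma 3.*

(i) $D_W^{\mathcal X}=h(\Phi)\,D_{W/\mathcal X}(\bar\Omega,\Phi)$ with $h(I)>0$, and similarly for $\mathcal Y$. Hence $D_W^{\mathcal{XY}}$ and $D_W^{\mathcal{YX}}$ are split multiples of $\bar D_W$.

(ii) If $D_W=F_1F_2$, there is a factorization $\bar D_W=\bar F_1\bar F_2$ with $F_m^{\mathcal{XY}}\sim\bar F_m\sim F_m^{\mathcal{YX}}$ for $m=1,2$. $\bullet$

*Proof.* Up to a positive constant, $D_W$ is the Gram determinant of the bilinear form $\Omega\otimes\Phi$ in any basis of $\mathbb R^W$. Consider the subspaces $U_0\subseteq U_L\subseteq U_1$ given by
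$$
U_0=\mathbb R^W\cap(\ker L\otimes\ker M),\quad
U_L=\mathbb R^W\cap\ker(L\otimes I),\quad
U_1=\mathbb R^W\cap\ker(L\otimes M).
$$

(i) The vectors $1_X\otimes1_j$, $(X,j)\in W/\mathcal X$, form a basis of $U_L$. Extend it to a basis of $\mathbb R^W$. Since $L\otimes\Phi$ annihilates $U_L$, the corresponding rows of the Gram matrix of $(L+s\Omega)\otimes\Phi$ are divisible by $s$. Divide them by $s$ and set $s=0$. The result is block triangular. One diagonal block is $(\bar\Omega\otimes\Phi)_{W/\mathcal X}$. The other is the Gram matrix of $L\otimes\Phi$ on a complement of $U_L$, which is positive definite at $\Phi=I$. This proves (i), and shows that the lowest power of $s$ is $\dim U_L$.

(ii) Let $F^\circ$ be the part of $F(L+\Omega,M+\Phi)$ of lowest total degree. This operation is also multiplicative. Note that $F^{\mathcal{XY}}$ is a bihomogeneous component of $F(L+\Omega,M+\Phi)$: among those of least degree in $\Omega$, it has the least degree in $\Phi$.

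Start from the basis $1_X\otimes1_Y$, $(X,Y)\in\bar W$, of $U_0$. Extend it successively to $U_L$, $U_1$ and $\mathbb R^W$. Let $U'$ be the span of the basis vectors in $U_1\setminus U_0$. We have
$$
(L+\Omega)\otimes(M+\Phi)=L\otimes M+(L\otimes\Phi+\Omega\otimes M)+\Omega\otimes\Phi .
$$
The term of degree zero annihilates $U_1$, and the term of degree one annihilates $U_0$. The rows of the Gram matrix belonging to $U_0$, to $U'$ and to the remaining vectors thus start in degree at least $2$, $1$ and $0$, respectively. Keeping only these degrees gives a block triangular matrix, and
$$
D_W^\circ=c\,\bar D_W\cdot\big|\mathrm{Gram}_{U'}(L\otimes\Phi+\Omega\otimes M)\big|,\qquad c>0. \tag{6}
$$
The right side is nonzero because $L\otimes I+I\otimes M$ is positive definite on $U'$.

Evaluate (6) at $(sI,I)$. The factor $\bar D_W$ vanishes to order $\dim U_0$ in $s$. By the argument of (i), the last factor vanishes to order exactly $\dim(U'\cap U_L)=\dim U_L-\dim U_0$. So $D_W^\circ$ has a component of degree $\dim U_L$ in $\Omega$. By (i) no smaller degree is possible, so this component is $D_W^{\mathcal{XY}}$. In particular, $\deg D_W^{\mathcal{XY}}=\deg D_W^\circ$.

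We always have $\deg F_m^{\mathcal{XY}}\ge\deg F_m^\circ$, and degrees add, so equality holds for both $m$. Thus $F_m^{\mathcal{XY}}$ is a bihomogeneous component of $F_m^\circ$. By symmetry, so is $F_m^{\mathcal{YX}}$.

By (6) and unique factorization, $\bar D_W=\bar F_1\bar F_2$ with $\bar F_m$ dividing $F_m^\circ$. Since $\bar F_m$ is bihomogeneous, it divides every bihomogeneous component of $F_m^\circ$. The two quotients $F_m^{\mathcal{XY}}/\bar F_m$ have a split product by (i), so each is split. The same holds in the other order. $\square$

From now on fix a factorization $D_W=F_1F_2$. A *hinge* is a quadruple $(X,X';Y,Y')$ with the following properties:

- $X,X'$ are disjoint connected sets joined by an edge of $G$, and $Y,Y'$ are such sets in $H$;
- $X\times Y$ and $X'\times Y'$ are contained in $W$;
- $X\times Y'$ and $X'\times Y$ are not contained in $W$.

Given a hinge, let $\mathcal X$ consist of $X$, $X'$ and singletons, and let $\mathcal Y$ consist of $Y$, $Y'$ and singletons. Let $\sigma_1$ set all off-diagonal variables of $\bar\Omega$ to zero except $\bar\Omega_{XX'}$. Let $\sigma_2$ do the same for $\bar\Phi$, keeping $\bar\Phi_{YY'}$, and put $\sigma=\sigma_1\sigma_2$.

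After applying $\sigma$, the matrix $(\bar\Omega\otimes\bar\Phi)_{\bar W}$ is block diagonal. One block has the two cells $(X,Y)$ and $(X',Y')$. The cells of any other block lie in one row or one column of the contracted array, so its determinant is split. Therefore
$$
\sigma\bar F_1\cdot\sigma\bar F_2=\sigma\bar D_W\sim
\bar\Omega_{XX}\bar\Omega_{X'X'}\bar\Phi_{YY}\bar\Phi_{Y'Y'}-\bar\Omega_{XX'}^2\bar\Phi_{YY'}^2 . \tag{7}
$$
The right side is irreducible and not split. Hence exactly one of $\sigma\bar F_1,\sigma\bar F_2$ is not split, and we call its index the *color* of the hinge. By (S), the color does not depend on the choice of $\bar F_m$ in Lemma 3(ii). By the same lemma, its definition is symmetric in rows and columns. The hinge $(X',X;Y',Y)$ has the same color.

*Lemma 4.* Fix $Y,Y'$, and let $T$ be a component of
$$
\{i:\ i\times Y\subseteq W\ \text{ or }\ i\times Y'\subseteq W\}.
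$$
All hinges $(X,X';Y,Y')$ with $X,X'\subseteq T$ have the same color. The same holds with rows and columns exchanged. $\bullet$

*Proof.* By Lemma 3(i), $D_{W/\mathcal Y}(\Omega,\bar\Phi)=J_1J_2$ with $J_m\sim F_m^{\mathcal Y}$. Moreover, $\sigma_2D_{W/\mathcal Y}$ is a split multiple of $D'D''$. Here $D'$ is the determinant on the cells of $W/\mathcal Y$ in columns $Y,Y'$ and rows in $T$, and $D''$ is the determinant on those in the same columns and rows outside $T$.

By Lemma 2, $D'$ has at most one mixed factor. Hence for one index, say $m=2$, every mixed factor of $\sigma_2J_m$ divides $D''$. This index is chosen without reference to $X,X'$. We show that every hinge in the statement then has color $1$.

Take such a hinge, with its partition $\mathcal X$. By Lemma 3(i), $J_2^{\mathcal X}$ divides $h(\bar\Phi)\bar D_W$ with $h(I)>0$. It is therefore a polynomial in $(\bar\Omega,\bar\Phi)$ that does not vanish at $(I,I)$. In particular $\sigma(J_2^{\mathcal X})\ne0$, and so $\sigma_2(J_2^{\mathcal X})=(\sigma_2J_2)^{\mathcal X}$.

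Since $L$ is supported on $T\times T$, we have $(D'')^{\mathcal X}=D''$. Thus every mixed factor of $\sigma_2(J_2^{\mathcal X})$ divides $D''$. Also $\sigma_1D''$ is split, because $\sigma_1$ decouples all rows outside $T$. By (S), $\sigma(J_2^{\mathcal X})$ is split. Finally $J_2^{\mathcal X}\sim F_2^{\mathcal{YX}}\sim\bar F_2$, so $\sigma\bar F_2$ is split by (S). $\square$

By Lemma 1(i), each exit $(k,\ell)$ of a room $A\times B$ gives a hinge $(A,k;B,\ell)$.

*Lemma 5.*

(i) All hinges given by the exits of one room have the same color. We call it the color of the room.

(ii) Linked rooms have the same color.

(iii) If $a\in W$ and $F_m$ divides $D_{W\setminus a}$, then no room containing $a$ has color $m$. $\bullet$

*Proof.* (i) All these hinges use the same partitions, whose only possible nonsingleton parts are $A$ and $B$. Let $\sigma_0$ set to zero the off-diagonal variables of $\bar\Omega$ not incident to $A$, and those of $\bar\Phi$ not incident to $B$. Up to a split factor, $\sigma_0\bar D_W$ is the determinant on the cells of $\bar W$ in
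$$
(\{A\}\cup\partial A)\times(\{B\}\cup\partial B).
$$
By Lemma 1(i), these cells are $(A,B)$ and the exits. Entries between distinct exits are zero after applying $\sigma_0$. The determinant therefore has degree one in $\bar\Omega_{AA}$, with a monomial as coefficient, so it has at most one mixed factor. Hence one of $\sigma_0\bar F_1,\sigma_0\bar F_2$ is split. For every exit we have $\sigma=\sigma\sigma_0$, so its hinge has the other index as its color.

(ii) Let $A\times B$ and $A'\times B'$ be linked. By Lemma 1(iii), the first room has an exit $(k,\ell)\in A'\times B'$, and the second has an exit $(i,j)\in A\times B$. By Lemma 1(i), some $i_0\in A$ has $(i_0,\ell)\notin W$, and then $i_0\notin A'$. Let $X$ be the component of $A\setminus A'$ containing $i_0$. It is joined to $A'$ by an edge, because $A\cup A'$ is connected.

We have $X\times\ell\not\subseteq W$ and, by Lemma 1(i), $A'\times j\not\subseteq W$. Since $j\in B$ and $\ell\in B'$, each of
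$$
(A,k;B,\ell),\qquad(X,A';B,\ell),\qquad(X,A';j,B'),\qquad(i,A';j,B')
$$
is a hinge. Lemma 4 applies to each consecutive pair. In the first and third steps the column sets are fixed, and the relevant component contains $A\cup A'$. In the second step the row sets are fixed, and the relevant component contains $B\cup B'$. The first hinge has the color of $A\times B$, and the last has the color of $A'\times B'$.

(iii) Let $a\in A\times B$, and take the hinge of any exit. The polynomial $F_m^{\mathcal{XY}}$ divides $D_{W\setminus a}^{\mathcal{XY}}$. By Lemma 3, every mixed factor of $\bar F_m$ therefore divides $\bar D_{W\setminus a}$, the determinant on $\bar W\setminus\{(A,B)\}$. Removing $(A,B)$ leaves one cell in the block that produced (7), so $\sigma\bar D_{W\setminus a}$ is split. By (S), $\sigma\bar F_m$ is split. $\square$

*Proof of Theorem 2(i).* Suppose first that one room $A\times B$ contains both $a=(i,j)$ and $b=(k,\ell)$. Take $\Omega$ and $\Phi$ with unit diagonal, entries $-\epsilon$ on the edges inside $A$ and inside $B$, and zeros elsewhere. Then $A\times B$ indexes a diagonal block of $(\Omega\otimes\Phi)_W$. For small $\epsilon>0$, connectedness of $A$ and $B$ gives
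$$
[(\Omega\otimes\Phi)_W^{-1}]_{ab}=[\Omega_A^{-1}]_{ik}\,[\Phi_B^{-1}]_{j\ell}>0 .
$$

Otherwise $a$ and $b$ are joined by a chain of at least two linked rooms. Each of these has an exit by Lemma 1(iii). By Jacobi's determinant identity, the square of the $(a,b)$ cofactor equals
$$
D_{W\setminus a}\,D_{W\setminus b}-D_W\,D_{W\setminus\{a,b\}} .
$$
If the cofactor were identically zero, $D_W$ would divide $D_{W\setminus a}D_{W\setminus b}$. We could then write $D_W=F_1F_2$ with $F_1$ dividing $D_{W\setminus a}$ and $F_2$ dividing $D_{W\setminus b}$. By Lemma 5(iii), the first room of the chain would have color $2$ and the last would have color $1$. This contradicts Lemma 5(ii). $\square$

*Proof of Theorem 2(ii).* Multiply the cofactors in (i) over all room-connected triples $(a,b,C)$. The product is a nonzero polynomial on $\mathbb S^G\times\mathbb S^H$. The linear map $(\Omega,\Gamma_0,\dots,\Gamma_r)\mapsto(\Omega,\Phi(0))$ is onto this space, so the composition is also a nonzero polynomial. Outside its zero set, the condition in (2) fails at $f=0$ for every room-connected triple. Theorem 1 covers the remaining triples. $\square$

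## APPENDIX C: PROOFS OF THEOREM 3 AND THE COROLLARIES

*Proof of Theorem 3.* Each $R_w$ is a room, because a box containing it must have column set $B_w$, and then row set $A_w$. We use the following observation.

Let $\mathcal F$ be a family of rooms whose row sets have a connected union, and in which any two column sets have a connected union. Let $\mathcal F^*$ consist of the members whose row sets are maximal in $\mathcal F$. Then any two members of $\mathcal F^*$ are joined by a chain of linked members. Indeed, the maximal row sets cover the same connected union, so any two members are joined by a chain of touching members. Two touching members with equal row sets coincide by Lemma 1(ii), and two with different row sets are linked by maximality.

For a room $R=A\times B$, fix $j\in B$ and let $\mathcal F_R=\{R_{(i,j)}:i\in A\}$. Every member has a column set containing $B$, and hence, by Lemma 1(ii), a row set contained in $A$. These row sets cover $A$. So $\mathcal F_R^*$ covers $R$ and, by the observation, lies in one component of the graph of principal rooms.

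Now let $R'=A'\times B'$ be linked to $R$. The observation also applies to $\mathcal F_R\cup\mathcal F_{R'}$. Some member of $\mathcal F_R^*$ has a row in $A\setminus A'$, so its row set remains maximal in this larger family. The same holds for some member of $\mathcal F_{R'}^*$. Hence $\mathcal F_R^*$ and $\mathcal F_{R'}^*$ lie in the same component. Applying this along a chain from $a$ to $b$ gives a chain of principal rooms. The converse is immediate.

Computing $A_w$, $B_w$ and their boundaries takes $\mathcal O((p+q)^2)$ operations per cell. The set $A\cup A'$ is connected iff $A'$ meets $A\cup\partial A$, so testing a pair of rooms takes $\mathcal O(p+q)$ operations. There are at most $p^2q^2$ pairs. $\square$

*Proof of Corollary 1.* Part (i) is (3) with $C=O\setminus\{a,b\}$. For (ii), take $C=O\setminus b$. The transfer function applied to series $b$ is the partial regression coefficient $[K_W^{-1}(f)]_{ab}/[K_W^{-1}(f)]_{bb}$. The claim follows from (2) and (3). $\square$

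*Proof of Corollary 2.* If $a,b$ are adjacent in $G\,\square\,H$, then $\{a,b\}$ is a box for every $C\subseteq V\setminus\{a,b\}$, so they are always room-connected. If they differ in both coordinates, (1) gives a separating cell. In the remaining case they are nonadjacent in the KPG, and $C=V\setminus\{a,b\}$ separates them. $\square$

*Proof of Corollary 3.* By Theorems 1 and 2, it suffices to characterize room separation. Since both graphs are complete, all rooms touch.

Suppose $\mathcal I,\mathcal J$ exist, with $a\in\mathcal I\times\mathcal J^c$ and $b\in\mathcal I^c\times\mathcal J$. Call a room $A\times B$ lower if $A\subseteq\mathcal I^c$, and upper otherwise. An upper room has $B\subseteq\mathcal J^c$, and then $A\supseteq\mathcal I^c$ by maximality. So no lower room is linked to an upper one. Rooms through $a$ are upper and rooms through $b$ are lower, so $a,b$ are room-separated.

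Conversely, order the rooms by inclusion of row sets. Linked rooms are exactly the incomparable pairs. In any finite partial order, the components of the incomparability graph are linearly ordered, with every element of a lower component below every element of a higher one. By Lemma 1(ii), the components that have a room through a given cell form an interval.

If $a,b$ are room-separated, their intervals are disjoint. After exchanging $a$ and $b$ if necessary, cut the order so that all rooms through $b$ are below the cut and all rooms through $a$ are above it. Let $\mathcal I^c$ be the union of the row sets below the cut, and $\mathcal J^c$ the union of the column sets above it.

Every cell of $W$ has its row in $\mathcal I^c$ or its column in $\mathcal J^c$, so $\mathcal I\times\mathcal J\subseteq C$. By Lemma 1(ii), every cell of $\mathcal I^c\times\mathcal J^c$ lies both in a room below the cut and in a room above it. It therefore belongs to $W$ and is neither $a$ nor $b$. Hence $a\in\mathcal I\times\mathcal J^c$ and $b\in\mathcal I^c\times\mathcal J$. $\square$
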